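# The Cost of Estimating Kemeny's Constant by Crawling a Large Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kemeny's constant $\mathcal K$ is the mean time that a random walk needs to reach a random target. Its return-counting estimators start from uniformly random nodes, which are unavailable when a graph can only be crawled. We ask how many neighbor lists a crawler must download from a simple undirected graph with $n$ nodes and $m$ edges, given a bound $\tau$ on the relaxation time. From a stationary seed, one self-stopping random walk estimates $\mathcal K/m$ to relative error $\epsilon$. It downloads at most twice the number of nodes that a walk visits in $O(\tau^{3/2}m/(\mathcal K\epsilon^2))$ steps. We prove a converse on every individual graph for which $\tau$ is at least a large constant times the relaxation time and at most a small constant times $m^2$. Any correct crawler that is not told the size of the graph must download a constant fraction of the number of nodes that a walk visits in $\Omega(\tau^{3/2}m/(\mathcal K\epsilon))$ steps. For $\mathcal K$ itself, with unknown size, an arbitrary seed and any fixed degree bound of at least four, the worst-case cost is $\Theta(\min\{n,\sqrt{n\tau}/\epsilon+\tau^{3/2}/\epsilon^2\})$ for large $n,\tau$ and small $\epsilon$.

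**CCS CONCEPTS:** Mathematics of computing → Graph algorithms; Theory of computation → Random walks and Markov chains.

**KEYWORDS:** Kemeny's constant; Graph crawling; Monte Carlo algorithm; Query complexity

## 1 INTRODUCTION

Kemeny's constant [13] is the expected number of steps that a Markov chain takes to hit a target drawn from its stationary distribution. It serves as a measure of how easily a network can be navigated [14] or patrolled [19].

Several scalable methods estimate it. They use Laplacian solvers [22], random spanning trees and forests [15, 17, 20, 21], or the returns of short random walks [16, 20, 21]. All of them assume access to the whole graph or to its node set.

Many networks, however, can only be explored by following links from a seed. Li, Huang and Lee [16] consider this situation and suggest running Metropolis–Hastings walks until they are uniformly distributed, and then counting returns. They do not analyze the cost. This raises two questions. How much of a graph must be downloaded to estimate its Kemeny's constant? Can a Metropolis–Hastings stage, or any other exploration strategy, do better than a plain random walk?

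In this paper, we answer these questions for simple random walks on simple undirected graphs, given a bound $\tau$ on the relaxation time. To our knowledge, the crawling cost of Kemeny's constant has not been studied before. Our contributions are as follows.

- First, we give a single-walk estimator of $\mathcal K/m$ with a provable stopping rule. From a stationary seed, its cost is at most twice the range of a walk of length $O(t_*/\epsilon^2)$, where $t_*=\tau^{3/2}m/\mathcal K$ (Theorem 2).
- Second, as our main result, we bound the cost of every correct crawler on each individual graph by a constant times the range of a walk of length $\Omega(t_*/\epsilon)$, from below (Theorem 3). This requires $C_0t_{\rm rel}\le\tau\le m^2/C_0$, where $t_{\rm rel}$ is the true relaxation time and $C_0$ is a constant, and it assumes that the crawler is not told the size. On such a graph, the plain walk at accuracy $\epsilon$ is within a constant factor of every crawler at accuracy $c\epsilon^2$.
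- Third, when $n$ is given and the average degree is $\bar d$, we estimate $\mathcal K$ from any seed with $O(\bar d\tau^{3/2}/\epsilon^2+\tau\log n)$ queries. The first term, capped at $n$, is necessary in the worst case (Theorems 4 and 5). Combining earlier guarantees gives $\tilde O(\bar d\tau^3/\epsilon^2)$.
- Finally, when the size is unknown, we determine the worst-case cost on graphs of bounded degree up to a constant factor (Corollary 2).

The exponent $3/2$ has a simple origin. Behind one well-connected node, a graph can hide about $\sqrt\tau$ paths of length $\sqrt\tau$ without raising its relaxation time above $\tau$. These paths add about $\tau^{3/2}$ to $\mathcal K$. The main work is to show that paths can be hidden behind any set that a random walk is likely to hit, in any graph.

## 2 PRELIMINARIES

In this section, we fix the notation and the crawling model. The letters $c,C$ denote positive absolute constants that may change between occurrences.

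Let $G=(V,E)$ be connected, simple and undirected, with $n\ge2$ nodes, $m$ edges, degrees $d_v$ and average degree $\bar d=2m/n$. Let $\mathbf A$ and $\mathbf D$ be its adjacency and degree matrices. The simple random walk has transition matrix $\mathbf P=\mathbf D^{-1}\mathbf A$ and stationary distribution $\pi_v=d_v/(2m)$. We write $T_v$ and $T_S$ for the hitting times of a node and a set, counted from time zero.

Let $0=\sigma_1<\sigma_2\le\dots\le\sigma_n\le2$ be the eigenvalues of $\mathbf I-\mathbf P$. Its eigenvectors $\psi_a$ are taken orthonormal with weights $d_v$. Put $\mathcal E(f)=\sum_{xy\in E}(f(x)-f(y))^2$. The relaxation time $t_{\rm rel}=1/\sigma_2$ is the least constant such that
$$\min_{b\in\mathbb R}\sum_v d_v(f(v)-b)^2\le t_{\rm rel}\,\mathcal E(f)\quad\text{for all }f.\tag{1}$$

Define $g_v=\sum_{a\ge2}\psi_a(v)^2/\sigma_a$ and $\rho=\mathcal K/m$. We use the standard identities [1]
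$$\mathcal K=\sum_{a\ge2}\frac1{\sigma_a}=\sum_vd_vg_v\ge\frac{n-1}2,\qquad \mathbb E_\pi T_v=2mg_v,\qquad \rho=\mathbb E\,R_{\rm eff}(U,U').\tag{2}$$
Here $R_{\rm eff}$ is the effective resistance, and $U,U'$ are independent with law $\pi$.

The following is a form of the hitting-time bound of Oliveira and Peres [18]. We include a short proof.

**Theorem 1.** *Every node satisfies $g_v\le4\sqrt{t_{\rm rel}}$. Hence $\rho\le8\sqrt{t_{\rm rel}}$ and $\mathbb E_\pi T_v\le8m\sqrt{t_{\rm rel}}$.*

*Proof.* The function $f=g_v^{-1/2}\sum_{a\ge2}\psi_a(v)\psi_a/\sigma_a$ has $\pi$-mean zero, $\mathcal E(f)=1$ and $f(v)=\sqrt{g_v}$. Take a simple path from $v$ to a node where $f\le0$. By Cauchy–Schwarz, $f\ge\sqrt{g_v}-\sqrt j$ at its $j$-th node. So the path has at least $g_v$ edges, and at least $g_v/4$ of its nodes have $f\ge\sqrt{g_v}/2$. Then (1) gives $g_v^2/16\le t_{\rm rel}$. □

**Crawling model.** A crawler receives a seed node, an integer $\tau\ge t_{\rm rel}$ and an accuracy $\epsilon\in(0,1/4]$. It may query any node whose label it has seen. A query returns the labels of that node's neighbors, and labels are arbitrary. The cost is the number of distinct nodes queried. A seed is *stationary* if it is drawn from $\pi$. An *$\epsilon$-estimate* has relative error at most $\epsilon$.

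**Range.** Let $\mathcal R(t)$ be the largest integer $q$ such that a stationary walk visits at least $q$ distinct nodes by time $t$ with probability at least $1/100$. Clearly $\mathcal R(t)\le\min\{n,t+1\}$. If $t\ge32m\sqrt{t_{\rm rel}}$, Theorem 1 shows that each node is missed with probability at most $1/4$. Markov's inequality then gives
$$\mathcal R(t)\ge n/2\qquad\text{for }t\ge32m\sqrt{t_{\rm rel}}.\tag{3}$$
Throughout, $t_*=\tau^{3/2}/\rho$.

## 3 THE STATE-OF-THE-ART ALGORITHMS

In this section, we review the closest earlier results.

Li et al. [16] truncate the series $\mathcal K=n-1+\sum_{k\ge1}(\operatorname{tr}\mathbf P^k-1)$ and estimate each trace from walks with uniform starts. Suppose that $\tau$ also bounds the inverse absolute spectral gap. For error $\epsilon n$, their Theorem 2 then prescribes $\tilde O(\tau^2/\epsilon^2)$ walks of length $\tilde O(\tau)$, where $\tilde O$ hides logarithms. A crawler can produce one nearly uniform node with $\tilde O(\bar d\tau)$ queries by rejection sampling [6]. The total is $\tilde O(\bar d\tau^3/\epsilon^2)$, provided that $n$ is known. Xia and Zhang [20, 21] reduce the number of walks used in practice, but still sample from the node set.

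Chierichetti and Haddadan [7] prove that estimating the average of a bounded node function takes $\Omega(t_{\rm mix}\bar d/\epsilon^2)$ queries in the worst case, where $t_{\rm mix}$ is the mixing time. They hide stars at random nodes of a hard graph. We borrow the idea of hidden attachments. Our problem needs different attachments, and Theorem 3 must place them in an arbitrary graph.

Estimating the size of a graph by crawling is studied in [3, 12]. Ben-Hamou, Oliveira and Peres [3] estimate $m$ within a constant factor from $O(\tau^{3/4}\sqrt{m/d_{\min}})$ walk steps, where $d_{\min}$ is the minimum degree. Their algorithms observe only walk trajectories, whereas a crawler may explore freely.

## 4 CRAWLING ALGORITHM

In this section, we construct the single-walk estimator. It combines return counting [16], inverse-degree weighting [11] and stopping at a threshold [8].

### 4.1 Mathematical Framework

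We cut one random walk into *segments* of independent geometric lengths. Before each step, a segment ends with probability $1-z$, where $z=\tau/(1+\tau)$. Its mean length is therefore $\tau$. Let $U_0$ be the seed and $U_i$ the endpoint of the $i$-th segment. The $U_i$ form a Markov chain with transition matrix
$$\mathbf Q=(1-z)(\mathbf I-z\mathbf P)^{-1}=(\mathbf I+\tau(\mathbf I-\mathbf P))^{-1}.$$
Its nontrivial eigenvalues $q_a=1/(1+\tau\sigma_a)$ satisfy $0<q_a\le1/2$ and $\tau\sum_{j\ge1}q_a^j=1/\sigma_a$. The spectral expansion of $\mathbf Q^j$ gives
$$|\mathbf Q^j(x,y)-\pi_y|\le2^{-j}d_y,\qquad \frac{\tau\mathbf Q(v,v)}{d_v}\le g_v+\frac{\tau}{2m}.\tag{4}$$
A segment from $x$ makes $(1+\tau)\mathbf Q(x,y)$ visits to $y$ on average, counting its initial position.

Let $Z_{i,j}$ be the number of visits to $U_i$ in segment $i+j$. Set $J=\lceil\log_2(4/\epsilon)\rceil$ and
$$Y_{i,j}=\frac{2zZ_{i,j}}{d_{U_i}},\qquad Y_i=\sum_{j=1}^JY_{i,j}.$$
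For a stationary seed, $\mathbb EY_{i,j}=(\tau/m)\operatorname{tr}\mathbf Q^j$. Thus $\mu=\mathbb EY_i$ satisfies
$$(1-\epsilon/4)\rho\le\mu\le\rho+J\tau/m.\tag{5}$$

We need two standard estimates.

**Lemma 1.** *(a) Suppose that the seed is stationary, and $W_i$ is a fixed function of the walk between $U_i$ and $U_{i+j}$. Then $\operatorname{Var}(W_0+\dots+W_{r-1})\le(2j+3)\,r\,\mathbb EW_0^2$.*

*(b) Suppose that nonnegative random variables have common mean $\mu\in(0,B]$, and their partial sums satisfy $\operatorname{Var}S_r\le Br\mu$ for all $r$. Let $\theta\ge CB/\epsilon^2$, and let $r^*$ be the first $r$ with $S_r\ge\theta$. With probability at least $0.99$, $\theta/r^*$ is an $(\epsilon/3)$-estimate of $\mu$.*

*Proof.* (a) The covariance at lag $k\le j$ is at most $\mathbb EW_0^2$. For $k>j$, condition on $U_j$ and $U_k$. Since $\mathbf Q$ contracts mean-zero functions in $L^2(\pi)$ by a factor $1/2$, the covariance is at most $2^{j-k}\mathbb EW_0^2$. Sum over the lags.

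(b) Put $r_0=\theta/\mu\ge C/\epsilon^2$, $r_-=\lfloor(1-\epsilon/4)r_0\rfloor$ and $r_+=\lceil(1+\epsilon/4)r_0\rceil$. By Chebyshev's inequality, $S_{r_-}<\theta\le S_{r_+}$ except with probability $64B/(\epsilon^2\theta)\le0.01$. In that case $1-\epsilon/4\le r^*/r_0\le1+\epsilon/3$. □

### 4.2 Algorithm and Query Complexity

The term $J\tau/m$ in (5) cannot be subtracted, because $m$ is unknown. It matters only when the walk runs long enough to visit most of the graph. Lines 4 and 5 below handle that case. The constant $C_1$ is sufficiently large.

**Algorithm 1: Single-Walk Crawler**

*Input:* seed $U_0$, bound $\tau$, accuracy $\epsilon$.

1. Set $\theta\leftarrow C_1\sqrt\tau/\epsilon^2$, $S\leftarrow0$ and $r\leftarrow0$.
2. While $S<\theta$, extend the walk to $r+J$ segments, add $Y_r$ to $S$, and increase $r$ by one.
3. Let $s$ be the number of nodes queried so far. These are the nodes visited by the walk.
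4. Query new nodes until $s$ more have been queried or none remain.
5. If none remain, return the exact value of $\rho$. Otherwise return $\theta/r$.

**Theorem 2.** *Let $\tau\ge t_{\rm rel}$ and let the seed be stationary. With probability at least $19/20$, Algorithm 1 returns an $\epsilon$-estimate of $\mathcal K/m$ and makes at most $2\mathcal R(Ct_*/\epsilon^2)$ queries.*

*Proof.* **Case 1: $\mathcal K\ge4J\tau/\epsilon$.** By (5), $|\mu-\rho|\le\epsilon\rho/4$. Also $\tau/m\le\epsilon\rho/4\le2^{1-J}\rho$. For $j\le J$, it follows that
$$\mathbb EY_{i,j}\le\tau/m+2^{1-j}\rho\le2^{2-j}\rho.$$
Given $U_i=v$ and $Z_{i,j}\ge1$, the count $Z_{i,j}$ is geometric with mean $(1+\tau)\mathbf Q(v,v)$. Hence, by (4) and Theorem 1,
$$\mathbb E[Y_{i,j}^2\mid U_i=v]\le\frac{4\tau\mathbf Q(v,v)}{d_v}\,\mathbb E[Y_{i,j}\mid U_i=v]\le32\sqrt\tau\;\mathbb E[Y_{i,j}\mid U_i=v].$$
Apply Lemma 1(a) to each $j$ separately and use Minkowski's inequality. This gives
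$$\operatorname{Var}\Big(\sum_{i<r}Y_i\Big)^{1/2}\le\sum_{j\ge1}\big((2j+3)\,r\cdot128\sqrt\tau\,2^{-j}\rho\big)^{1/2}\le C\big(r\sqrt\tau\rho\big)^{1/2}.$$
Lemma 1(b) now applies with $B=C\sqrt\tau$. With probability $0.99$, the output is an $\epsilon$-estimate and the loop uses $O(\sqrt\tau/(\rho\epsilon^2))$ segments.

By Markov's inequality, that many segments contain at most $Ct_*/\epsilon^2$ steps, except with probability $0.01$. By the definition of $\mathcal R$, those steps visit at most $\mathcal R(Ct_*/\epsilon^2)$ nodes, except with probability $0.01$. Line 4 at most doubles the cost.

**Case 2: $\mathcal K<4J\tau/\epsilon$.** Since $J\epsilon\le2$, (5) gives $\mu\le10\tau/(\epsilon^2m)$. By Markov's inequality, with probability $0.99$ the walk runs for at least
$$r_1=\max\{1,\lfloor\theta/(100\mu)\rfloor\}\ge\frac{C_1m}{2000\sqrt\tau}$$
segments. On average, $t/\tau$ segments end before the $t$-th step. So the first $r_1$ segments miss a node $v$ with probability at most $\mathbb E_\pi T_v/(\tau r_1)\le16000/C_1$. For large $C_1$, they visit at least $n/2$ nodes with probability $0.99$. Line 4 then completes the graph, and the output is exact.

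In this case $t_*/\epsilon^2\ge m\sqrt\tau/8$. By (3), the cost is at most $n\le2\mathcal R(Ct_*/\epsilon^2)$. □

## 5 A LOWER BOUND ON EVERY GRAPH

In this section, we compare Algorithm 1 with all other crawlers on the same graph, in the spirit of instance optimality [9].

Call a crawler *$(\epsilon,\tau)$-correct* if it returns an $\epsilon$-estimate of $\mathcal K/m$ with probability at least $9/10$ on every graph with $t_{\rm rel}\le\tau$, given only a stationary seed. It may be designed to be fast on one particular graph.

**Theorem 3.** *There are constants $c,C_0>0$ with the following property. Let $G$ satisfy $C_0t_{\rm rel}\le\tau\le m^2/C_0$. On $G$, every $(\epsilon,\tau)$-correct crawler makes at least*
$$\frac1{1600}\,\mathcal R(ct_*/\epsilon)$$
*queries with probability greater than $1/2$. The same holds for crawlers that estimate $\mathcal K$ instead of $\mathcal K/m$.*

We assume the hypotheses of Theorem 3 throughout this section, with $C_0$ sufficiently large. Put $\ell=\lfloor\sqrt\tau/4\rfloor\ge\sqrt\tau/5$. For $S\subseteq V$, let
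$$p_S=\mathbb E_\pi z^{T_S}$$
be the probability that one stationary segment hits $S$.

### 5.1 Hiding Paths Behind a Set

We want to attach many paths to $S$ without creating a slow mode. Paths attached at nearby nodes share their routes to the rest of the graph, so they must be spread out. We place them as repelling unit charges, as in the classical construction of Fekete points.

**Lemma 2.** *For every nonempty $S\subseteq V$ there are integers $k_x\ge0$, $x\in S$, with*
$$\sum_xk_x\ge m\ell p_S/\tau$$
*and the following property. Attaching at most $k_x$ new paths of $\ell$ edges at each $x\in S$ leaves the relaxation time at most $\tau$.*

*Proof.* Let $\mathbf M=\mathbf D-\mathbf A+\mathbf D/\tau$. This matrix is positive definite, and $\mathbf M^{-1}=\tau\mathbf Q\mathbf D^{-1}$ has positive entries. By (4) and Theorem 1, the diagonal entries of $\mathbf M^{-1}$ are at most $5\sqrt{\tau/C_0}\le\ell$.

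Among nonnegative integer vectors supported on $S$, let $k$ minimize
$$\tfrac12k^T\mathbf M^{-1}k-\ell\sum_xk_x,$$
and put $u=\mathbf M^{-1}k$. Changing one coordinate by $+1$, or a positive coordinate by $-1$, cannot lower the objective. Therefore
$$u(x)\ge\ell/2\quad\text{for }x\in S,\qquad u(x)\le3\ell/2\quad\text{if }k_x>0.\tag{6}$$
In particular $k\ne0$, so $u$ is positive everywhere.

The equation $\mathbf Mu=k$ reads $u=z\mathbf Pu+z\mathbf D^{-1}k$. Hence $z^tu(X_t)$ is a nonnegative supermartingale along the walk $(X_t)$. Stopping it at $T_S$ gives $u(x)\ge(\ell/2)\,\mathbb E_xz^{T_S}$. Thus
$$\sum_xk_x=\mathbf 1^T\mathbf Mu=\frac1\tau\sum_xd_xu(x)\ge\frac{m\ell p_S}{\tau}.$$

Next we use the ground-state identity (see [10]), which follows by expanding the right side:
$$f^T\mathbf Mf-\sum_x\frac{k_x}{u(x)}f(x)^2=\sum_{xy\in E}u(x)u(y)\Big(\frac{f(x)}{u(x)}-\frac{f(y)}{u(y)}\Big)^2\ge0.$$
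If $f$ has $\pi$-mean zero on $G$, then $f^T\mathbf Mf\le2\mathcal E_G(f)$ by (1). With (6), we obtain
$$\sum_xk_xf(x)^2\le3\ell\,\mathcal E_G(f).\tag{7}$$

Let $G'$ be the enlarged graph, with degrees $d'$. Shift a function $f$ on $G'$ so that its restriction to $G$ has $\pi$-mean zero. A path attached at $x$ adds $2\ell$ to the total degree. Each node $y$ on it satisfies $f(y)^2\le2f(x)^2+2\ell\,\mathcal E_{\rm path}(f)$. Summing over the paths and using (7),
$$\sum_yd'_yf(y)^2\le t_{\rm rel}\mathcal E_G(f)+4\ell\sum_xk_xf(x)^2+4\ell^2\sum_{\rm paths}\mathcal E_{\rm path}(f)\le(t_{\rm rel}+12\ell^2)\,\mathcal E_{G'}(f).$$
Since $t_{\rm rel}+12\ell^2\le\tau$, the claim follows from (1). □

### 5.2 From Hidden Paths to Queries

**Lemma 3.** *If $p_S\ge1500\,\epsilon\rho/\sqrt\tau$, then every $(\epsilon,\tau)$-correct crawler on $G$ queries a node of $S$ with probability at least $3/4$.*

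*Proof.* Since $\ell^3\ge\tau^{3/2}/125$, we have $m\ell p_S/\tau\ge12\epsilon\mathcal K/\ell^2$. By Lemma 2, we can attach exactly $k^*=\lceil12\epsilon\mathcal K/\ell^2\rceil$ paths to $S$ and obtain a graph $G'$ with relaxation time at most $\tau$.

Let $\beta=k^*\ell/(m+k^*\ell)$ be the fraction of new edges. Our assumptions give $\rho/\ell\le40/\sqrt{C_0}$ and $\ell/m\le1/\sqrt{C_0}$. Hence, for large $C_0$,
$$6\epsilon\rho/\ell\le\beta\le1/20.$$

A stationary node of $G'$ is a random endpoint of a uniform edge. With probability $1-\beta$ the edge is old, and the node has law $\pi$. Otherwise the node lies on a new path, at mean distance $\ell/2$ from $G$. Resistances within $G$ are unchanged. By (2), the value $\rho'$ for $G'$ satisfies
$$\rho'\ge(1-\beta)^2\rho+\beta(1-\beta)\ell\ge\rho+\beta\ell/2\ge(1+3\epsilon)\rho.$$
So no number is an $\epsilon$-estimate of both $\rho$ and $\rho'$. The same is true of the two Kemeny constants, because $G'$ has more edges.

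Run the crawler on $G$ and $G'$ with the same random bits, and couple the seeds to agree with probability at least $1-\beta$. Both outputs are accurate with probability at least $4/5$, and then they differ. They can differ only if the seeds differ or the run on $G$ queries $S$. The latter therefore has probability at least $4/5-\beta\ge3/4$. □

*Proof of Theorem 3.* Put $t=ct_*/\epsilon$. We fix $c$ below and then take $C_0$ large enough that $t\ge\tau$, which Theorem 1 permits.

Since $z^\tau\ge1/e$, we have $\mathbb P_\pi\{T_S\le\tau\}\le e\,p_S$. Covering the times up to $t$ by at most $2t/\tau$ such blocks gives
$$\mathbb P_\pi\{T_S\le t\}\le6(t/\tau)\,p_S.$$
Call $S$ *good* if $\mathbb P_\pi\{T_S\le t\}\ge1/400$. For small enough $c$, every good set satisfies the hypothesis of Lemma 3.

Let $q=\mathcal R(t)$. Choose $S$ at random, including each node independently with probability $1/q$. An independent stationary walk hits $S$ by time $t$ with probability at least $(1-1/e)/100\ge1/200$. Thus $S$ is good with probability at least $1/400$.

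Suppose that the event $F$, that the crawler makes at most $q'$ queries on $G$, has probability at least $1/2$. Its run on $G$ is independent of $S$, so
$$\mathbb P\{F\text{ occurs and }S\text{ is queried}\}\le q'/q.$$
For each good $S$, Lemma 3 shows that the same event has conditional probability at least $1/4$. Hence $q'\ge q/1600$. □

Comparing the two walk lengths in Theorems 2 and 3 gives the following.

**Corollary 1.** *There is a constant $c'>0$ such that the following holds whenever $C_0t_{\rm rel}\le\tau\le m^2/C_0$ and the seed is stationary. With probability at least $19/20$, the cost of Algorithm 1 on $G$ at accuracy $\epsilon$ is at most $3200$ times the median cost on $G$ of any $(c'\epsilon^2,\tau)$-correct crawler.*

## 6 CRAWLING FROM AN ARBITRARY SEED

We now estimate $\mathcal K$ itself, without a stationary seed. When the size is unknown, we estimate $m$ from the time that a walk spends in a downloaded set. This is close to the supernode idea of [2].

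**Theorem 4.** *Let $\tau\ge t_{\rm rel}$. From any seed, a crawler can return an $\epsilon$-estimate of $\mathcal K$, with probability at least $9/10$, within*

*(a) $O(\min\{n,\ \bar d\tau^{3/2}/\epsilon^2+\tau\log n\})$ queries if $n$ is given;*

*(b) $O(\min\{n,\ \bar d\tau^{3/2}/\epsilon^2+\sqrt{m\tau}/\epsilon\})$ queries if no size information is given.*

*Proof.* No crawler needs more than $n$ queries. Suppose that we have an $(\epsilon/3)$-estimate $\hat m$ of $m$. By (4), $O(\log(2\hat m))$ segments bring the seed within total variation $0.01$ of $\pi$. We then run Algorithm 1 at accuracy $\epsilon/2$ and multiply by $\hat m$. Since $t_*\le2\bar d\tau^{3/2}$ by (2), it remains to obtain $\hat m$.

(a) Discard $O(\log n)$ segments. Under stationarity, the variables $1/d_{U_i}\in(0,1]$ have mean $n/(2m)$. Lemma 1, with $j=0$ and $B=3$, yields $\hat m$ from $O(\bar d/\epsilon^2)$ segments.

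(b) We use stages $r=1,2,4,\dots$ and a threshold $\theta=C/\epsilon^2$. At stage $r$, extend a breadth-first search from the seed until its queried set $A$ has total degree $w\ge\tau r$. This takes at most $\tau r$ queries in all. If the graph is exhausted, answer exactly.

Otherwise start a fresh walk at the seed and discard $j_0=\lceil\log_2(rw)\rceil$ segments. Let $X$ count how many of the next $r$ endpoints lie in $A$. If $X\ge\theta$, stop and return $\hat m=rw/(2X)$.

The quantity $\mu_r=rw/(2m)$ at least doubles from each stage to the next. By (4), $\mathbb EX\le\mu_r+1/r$. So the total probability of stopping at a stage with $\mu_r<\theta/1000$ is at most $1/500+2/\theta$.

At every other stage, $2m2^{-j_0}\le1/\mu_r\le1$, so the law of $U_{j_0}$ is at most $2\pi$. Lemma 1(a) and Chebyshev's inequality give
$$\mathbb P\{|X-\mu_r|>\epsilon\mu_r/6\}\le216/(\epsilon^2\mu_r).$$
For large $C$, all these failure probabilities sum to less than $0.01$. Outside the failure events, $\hat m$ is accurate, and the procedure stops once $\mu_r\ge2\theta$, if not earlier.

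Since $\mu_r\ge\tau r^2/(2m)$, this happens by a stage $r=O(1+\sqrt{m/\tau}/\epsilon)$. The expected cost up to that stage is $O(\sqrt{m\tau}/\epsilon+\tau\log^2(m/\epsilon))$. The last term is $O(\tau m^{1/4}\epsilon^{-3/2})$, which is of the order of the geometric mean of $\sqrt{m\tau}/\epsilon$ and $\tau^{3/2}/\epsilon^2$.

In both parts, Markov's inequality bounds the segment lengths except with probability $0.01$. The total failure probability is at most $1/10$. □

The next theorem gives the corresponding worst-case lower bounds. It is proved in Appendices A and B.

**Theorem 5.** *Let $n,\tau\ge C$ and $\epsilon\le c$. Suppose that, from a stationary seed, a crawler returns an $\epsilon$-estimate of $\mathcal K$ within $q$ queries with probability at least $9/10$ on every graph of a class.*

*(a) Let $1\le d\le n$ be an integer. For the class with $\Theta(n)$ nodes, $\Theta(dn)$ edges and $t_{\rm rel}\le\tau$,*
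$$q=\Omega(\min\{n,\ d\tau^{3/2}/\epsilon^2\}),$$
*even if the exact numbers of nodes and edges are given. For $d=1$, this also holds with maximum degree four.*

*(b) For the class with $\Theta(n)$ nodes, maximum degree four and $t_{\rm rel}\le\tau$, if the exact size is not given,*
$$q=\Omega(\min\{n,\ \sqrt{n\tau}/\epsilon\}).$$

**Corollary 2.** *Fix a degree bound of at least four, and let $n,\tau\ge C$ and $\epsilon\le c$. On graphs with $\Theta(n)$ nodes and $t_{\rm rel}\le\tau$, with unknown size and an arbitrary seed, the worst-case cost of an $\epsilon$-estimate of $\mathcal K$ is*
$$\Theta\Big(\min\Big\{n,\ \frac{\sqrt{n\tau}}{\epsilon}+\frac{\tau^{3/2}}{\epsilon^2}\Big\}\Big).$$

For fixed $\epsilon$, there are three regimes. Up to $\tau=n^{1/2}$, the cost is dominated by estimating the size. Between $n^{1/2}$ and $n^{2/3}$, it is dominated by searching for hidden paths. Beyond $n^{2/3}$, a constant fraction of the graph must be downloaded.

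## 7 DISCUSSION

The dynamic algorithm of [16] is designed to run without a spectral bound. Theorem 3 shows what a guarantee would cost in that setting. A crawler that is correct on all graphs is $(\epsilon,\tau)$-correct for $\tau=\lfloor m^2/C_0\rfloor$. If $t_{\rm rel}\le cm^2$ for a small enough constant $c$, the walk length in Theorem 3 then exceeds $32m\sqrt{t_{\rm rel}}$. By (3), such a crawler, when not told the size, needs $\Omega(n)$ queries on every one of these graphs, including expanders.

Our results have limits. On an individual graph, Theorems 2 and 3 leave a gap between $1/\epsilon^2$ and $1/\epsilon$ in the walk length. Theorem 5 shows that $1/\epsilon^2$ is needed in the worst case, but we do not determine the exact dependence on $\epsilon$ for each graph. Theorem 3 does not cover crawlers that know the exact size. Our lower bounds also assume that a neighbor list does not display the neighbors' degrees. We have not optimized constants or run experiments.

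## 8 CONCLUSION

We have studied how much of a simple graph must be crawled to estimate Kemeny's constant under a relaxation-time bound. From a stationary seed, the cost of estimating $\mathcal K/m$ is governed by the range of a random walk of length $\tau^{3/2}m/\mathcal K$. Under the hypotheses of Theorem 3, no exploration strategy improves on one plain walk by more than a constant factor, up to replacing the accuracy $\epsilon$ by $c\epsilon^2$. For bounded degrees and unknown size, we have determined the worst-case cost of estimating $\mathcal K$ up to constants.

## A PROOF OF THEOREM 5(a)

**Base graph.** For every even order of at least four, there is a cubic graph whose relaxation time is bounded by an absolute constant [4]. Replace each node of such a graph by $d$ copies, and each edge by a complete bipartite graph. This only adds eigenvalues $\sigma=1$. We obtain a $3d$-regular graph $B$ on $b=\Theta(n)$ nodes with bounded relaxation time. Its resistances satisfy $R_{\rm eff}(x,y)\le2g_x+2g_y=O(1/d)$.

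**Two trees.** Let $\ell$ be a power of two, at least a large constant $\ell_0$. Start with a stem edge leading from the root to a complete binary tree with $\ell$ leaves. The *long* tree adds a path of $\ell$ edges at each leaf. The *short* tree instead adds a binary tree with $\ell$ edges and depth $O(\log\ell)$ at each leaf.

Both trees have maximum degree three and the same number $e=\Theta(\ell^2)$ of edges. Let $h$ and $h'$ be the mean depths of a random endpoint of a uniform edge in the long and short trees. Then $h\ge\ell/6$ and $h'=O(\log\ell)$.

In a tree, the mean time to cross an edge toward the root is one plus twice the number of edges below it. So in both trees the root $x$ is hit in mean time $O(\ell^2)$ from every node. The least eigenvalue of $\mathbf I-\mathbf P$ killed at $x$ is at least the reciprocal of the largest such time. Hence
$$\sum_yd_y(f(y)-f(x))^2\le C\ell^2\,\mathcal E_{\rm tree}(f).\tag{8}$$

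**The graphs.** By increasing $\epsilon$ if necessary, assume that $\epsilon^2b\ge\ell_0^3$. This changes the claimed bound by at most a constant factor. Choose $\ell\le c\sqrt\tau$ and an integer $1\le s\le d$ to maximize $s\ell^3$ subject to $s\ell^3\le\epsilon^2b$. Then
$$s\ell^3=\Theta(\min\{d\tau^{3/2},\epsilon^2b\}).$$

Mark a set $S$ of $k=\lfloor b/(s\ell^3)\rfloor\ge1/(2\epsilon^2)$ nodes of $B$. Give each marked node a type, long or short, and attach to it $s$ trees of that type. All resulting graphs have the same numbers of nodes and edges. For $d=1$, their maximum degree is four.

If $f$ has mean zero on $B$, then $\sum_{x\in S}sf(x)^2\le C\mathcal E_B(f)$. With (8), this gives $t_{\rm rel}\le C\ell^2\le\tau$. By (2), the base resistances and the depths in the trees each contribute $O(b)$ to $\mathcal K$, so $\mathcal K=O(b)$.

Fix $S$. Let $D$ and $D'\le2h'$ be the mean distances between two independent random edge endpoints within a long and a short tree. By (2), replacing one short tree by a long one increases $\mathcal K$ by
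$$2e\Big(1-\frac em\Big)(h-h')+\frac{e^2}{m}(D-D')\ge e(h-2h')\ge c\ell^3,$$
where we used $e\le m/2$. This increment does not depend on the other types. Thus $\mathcal K=\mathcal K_0(S)+\Delta W$, where $W$ is the number of long marked nodes and $\Delta k\ge cb$.

**Testing.** Let the types be independent. Each is long with probability $1/2$ under one hypothesis and $1/2+\delta$ under the other. Here $\delta$ is a large constant times $\epsilon$. Under either hypothesis, $W$ is within $\delta k/4$ of its mean with probability $0.99$. Moreover, $\epsilon\mathcal K<\Delta\delta k/4$. So for each fixed $S$, the crawler's first $q$ queries distinguish the hypotheses, and the two transcript laws have total variation distance at least $1/2$.

Give the crawler $B$ for free. Let a query at a marked node reveal all its trees, and reveal the base node to which the seed belongs. The law of that base node does not depend on the types. By the chain rule, the Kullback–Leibler divergence between the transcripts is at most $4\delta^2$ times the expected number of marked nodes seen under the first hypothesis.

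Now take $S$ uniformly at random. If $q\le b/4$, this expected number is at most $1+2qk/b$. Pinsker's inequality, applied to an $S$ that does no better than average, yields
$$\delta^2(1+2qk/b)\ge1/8.$$
Since $\delta$ is small, $q\ge\min\{b/4,\ cs\ell^3/\epsilon^2\}$, as claimed. □

## B PROOF OF THEOREM 5(b)

**The graphs.** Choose an even $b=\Theta(\min\{\tau,n\})$ with a small enough implied constant, and put $N_0=\lceil n/b\rceil$. By increasing $\epsilon$ if necessary, assume that $\epsilon\ge N_0^{-1/2}$. It suffices to prove $q=\Omega(b\sqrt{N_0}/\epsilon)$.

For $N\ge N_0$, take $N$ left and $N$ right copies of a cubic graph on $b$ nodes with bounded relaxation time. Call these *clusters*. In each cluster, choose three distinct uniformly random *ports*, numbered $1,2,3$. For each number, join the left ports to the right ports by an independent uniform perfect matching. The graph is simple and has maximum degree four. Draw its labels at random from a large universe that does not depend on $N$.

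Contracting the clusters gives a union of three random perfect matchings. Its second largest adjacency eigenvalue is at most $2\sqrt2+o(1)$ with probability tending to one [5]. We may thus assume that it is at most $2.9$ with probability $0.99$.

For a function $f$, let $f_i$ be its average on cluster $i$. Expansion within clusters gives
$$\sum_i\sum_{y\in\text{cluster }i}(f(y)-f_i)^2\le C\mathcal E(f).$$
Since the ports are distinct, it also gives $\sum(f_i-f_j)^2\le C\mathcal E(f)$, summed over the matching edges. On the expansion event, these two inequalities imply $t_{\rm rel}\le C'b\le\tau$ for a constant $C'$. The first inequality and the min–max principle show that, in any case, all but $2N$ eigenvalues $\sigma_a$ are at least a positive constant.

**Concentration.** Put $\tilde{\mathcal K}=\sum_{a\ge2}\min\{1/\sigma_a,C'b\}$. This equals $\mathcal K$ on the expansion event, and it is always $\Theta(Nb)$.

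Changing the ports of one cluster, or transposing two edges of one matching, changes the normalized Laplacian by a matrix of bounded rank. By interlacing, $\tilde{\mathcal K}$ changes by $O(b)$. Exposing the ports and matching edges one at a time therefore gives $\operatorname{Var}\tilde{\mathcal K}=O(Nb^2)$.

As $N$ increases from $N_0$ to a sufficiently large constant multiple of $N_0$, the mean of $\tilde{\mathcal K}$ increases by at least $N_0b$. Let $\delta$ be a large constant times $\epsilon$, and divide this interval into steps of length at most $\delta N_0$, using $O(1/\delta)$ steps. For some step $N<N'$, the mean increases by at least $c\delta N_0b$.

This increase dominates both the standard deviation $O(b\sqrt{N_0})$ and the allowed error $O(\epsilon N_0b)$. Hence the crawler distinguishes the models $N$ and $N'$ with probability at least $0.85$ under each.

**Exploration.** Reveal the side, labels and internal edges of each cluster when it is first reached. A query at a port reveals its number and its partner. While fewer than $b/2$ nodes of a cluster have been queried, a new query there finds a new port with probability $O(1/b)$. At most $2q/b$ clusters receive more queries, and each has three ports. So the expected number of matching edges found is $O(1+q/b)$. We may stop after $q'=C(1+q/b)$ such edges, losing probability at most $0.01$.

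Suppose that $q'\le N/4$. Given the transcript, the $j$-th matching edge leads to a previously seen cluster with probability $f/(N-g)$, for some $f,g\le j$ determined by the transcript. Under the other model, this probability is $f/(N'-g)$. All other conditional laws agree.

The divergence at this step is therefore $O(\delta^2j/N)$, and the total divergence is $O(\delta^2q'^2/N)$. Pinsker's inequality forces $q'\ge c\min\{N,\sqrt N/\delta\}$. Since $N_0$ is large and $\epsilon\ge N_0^{-1/2}$, we conclude that $q=\Omega(b\sqrt{N_0}/\epsilon)$. □
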